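# Implicit Bias of Adversarial Training: A Short Proof by Path Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu & Zhu (2022) showed that, when a homogeneous network is adversarially trained by gradient flow, every limit direction of its parameters is the direction of a KKT point of the adversarial max-margin problem. We give an elementary one-page proof. The idea is to divide the parameters by the length of the path they have travelled, rather than by their norm. Euler's identity and the Cauchy–Schwarz inequality then give a chain of two inequalities whose total gap is the growth rate of a bounded quantity. Both inequalities become equalities in the limit: the first is complementary slackness and the second is stationarity. The proof covers non-smooth networks and starts from the standard assumption that the loss falls below a threshold. We derive this assumption from the hypotheses of the original theorem, and show that it cannot be weakened in the extension to ReLU networks.

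## 1 Introduction

Small changes to an input can change the prediction of a deep neural network (DNN). Adversarial training (Madry et al., 2018) addresses this weakness by fitting the network to perturbed inputs. For a dataset $\{(x_i,y_i)\}_{i=1}^n$, a network $f$ and a loss $\ell$, its goal is

$$\min_W\ \frac1n\sum_{i=1}^n\ \max_{\|\delta_i\|_p\le\epsilon}\ell\big(y_if(x_i+\delta_i;W)\big). \tag{1}$$

In practice an attack supplies a perturbation $\delta_i(W)$ in place of the maximizer. Many parameters fit the perturbed data, and the implicit bias of training determines which ones are selected.

For linear predictors, Soudry et al. (2018) identified the bias of standard training as margin maximization, and Li et al. (2020) treated adversarial training. For homogeneous DNNs, Nacson et al. (2019) obtained KKT points of the max-margin problem under convergence assumptions. Lyu & Li (2020) needed only that the loss fall below a threshold once. They combined a monotone smoothed margin with a polar decomposition of the flow and the approximate KKT theory of Dutta et al. (2013). Lyu & Zhu (2022, Theorem 5) gave the adversarial version, which is our subject. Their proof uses layerwise growth estimates, approximate KKT points, and the alignment theorem of Ji & Telgarsky (2020), which rests on o-minimal geometry.

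Later work shortened the argument for standard training, and these improvements carry over to adversarial training. The simplest proof we know is in the revised paper of Tsilivis et al. (2025), which removes both the polar decomposition and approximate KKT points. Gronich & Vardi (2026a) express this approach as a criterion: a limit direction is a KKT direction if it has positive margin, the loss vanishes, and the parameters align with the negative gradient along a subsequence tending to it. One proves the criterion and then verifies its three hypotheses. Related arguments treat mirror flow (Jacobs & Montúfar, 2026) and Adam (Gronich & Vardi, 2026b). Schechtman & Schreuder (2025) take a different route, through stochastic approximation, and assume that the normalized margin stays bounded away from zero.

Our aim is a proof in which all the KKT conditions come from a single calculation.

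### 1.1 Our contribution

We ask two questions. *How little analysis of the trajectory is needed to obtain the KKT conditions?* And *which separation hypothesis does the conclusion require?*

**Theorem 1** (Informal). *Suppose that a homogeneous DNN is trained by gradient flow on the exponential loss with scale invariant perturbations, and that the sum of the losses drops below one. Then every limit direction of the parameters has a positive multiple that is a KKT point of the adversarial max-margin problem.*

This statement is known, and our contribution is its proof. Let $s$ be the initial norm plus the distance travelled, and let $K$ be the degree of homogeneity. At the point $z=W/s$ of the unit ball, a smoothed margin $a$ and an average $g=\sum_ip_i\nabla\tilde\gamma_i(z)$ of the gradients of the margins $\tilde\gamma_i$ satisfy

$$Ka\ \le\ K\sum_ip_i\tilde\gamma_i(z)\ =\ \langle g,z\rangle\ \le\ \|g\|,\qquad \frac{da}{d\ln s}=\|g\|-Ka .$$

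Since $a$ is bounded, the gap closes along suitable times, and the two equality cases are the KKT conditions. The table shows what this replaces.

| Task | Proofs along the lines of Lyu & Li | This proof |
|---|---|---|
| Divergence | Loss decay and norm growth are proved beforehand | Only $s\to\infty$ is needed, and both follow at the end |
| Motion of the normalized parameters | Compared with norm growth through gradient and margin bounds | Speed at most $2$, by the triangle inequality |
| Stationarity | Margin growth is converted into control of an angle | Equality on the right |
| Complementary slackness | A separate estimate using the tail of the loss | Equality on the left |

The proof uses no alignment theorem, approximate KKT theory or constraint qualification. For continuously differentiable margins it needs only calculus and compactness. Otherwise it also needs the basic properties of the Clarke subdifferential.

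Several ingredients are borrowed. The smoothed margin, its comparison with Euler's identity, and the selection of good times near a given subsequence are due to Lyu & Li (2020). Tsilivis et al. (2025) obtain monotonicity from norm duality and verify stationarity directly at the limit. Lyu & Zhu (2022) observed that scale invariant attacks preserve homogeneity. Bounding the norm by the accumulated step length is familiar for linear predictors (Telgarsky, 2013; Gunasekar et al., 2018), and accumulated step sizes also enter the estimates of Gronich & Vardi (2026a). What we believe to be new is using path length as both normalizer and clock, so that one exact identity gives both KKT conditions at every limit direction.

The second question arises because Lyu & Zhu assume only that all adversarial margins are positive at some time. Under their smoothness assumption, we show that this implies the loss threshold, so their theorem follows. For ReLU networks, to which they also extend the theorem, positivity alone is insufficient. We give a counterexample and prove that the threshold is necessary as well as sufficient.

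**Organization.** Section 2 fixes the setting. Section 3 states the results, Section 4 gives the counterexample, and Section 5 concludes. The whole proof of the main theorem is in Appendix A. Appendix B contains the comparison of hypotheses.

## 2 Preliminaries

**Notations.** The data are $x_i\in\mathbb R^d$ and $y_i\in\{-1,1\}$. We regard $W=(W_1,\dots,W_L)$ as a vector with Euclidean norm $\|\cdot\|$. A dot denotes $d/dt$, and limit points are always taken as $t\to\infty$.

The network is

$$f(x;W)=W_L\varphi_L\big(W_{L-1}\cdots\varphi_2(W_1x)\cdots\big). \tag{2}$$

It is *multi-$c$-homogeneous* for some $c\ge1$, meaning that $f(x;r_1W_1,\dots,r_LW_L)=(r_1\cdots r_L)^cf(x;W)$ for all $r_k>0$. We put $K=cL$.

**Definition 1** (Scale invariance; Lyu & Zhu, 2022). *A perturbation $\delta_i$ is scale invariant if $\delta_i(r_1W_1,\dots,r_LW_L)=\delta_i(W)$ for all $r_k>0$.*

FGSM, FGM and PGD with normalized steps are examples. They use the input gradient only through its signs or its direction, and rescaling the layers changes neither. We fix scale invariant perturbations and define the adversarial margins and the training loss by

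$$\tilde\gamma_i(W)=y_if\big(x_i+\delta_i(W);W\big),\qquad \tilde{\mathcal L}(W)=\frac1n\sum_{i=1}^ne^{-\tilde\gamma_i(W)}. \tag{3}$$

Then $\tilde\gamma_i(rW)=r^K\tilde\gamma_i(W)$ for $r>0$. The main proof uses nothing about the network or the attack beyond this identity and the following assumption.

**Assumption 1** (Regularity). *Each $\tilde\gamma_i$ is locally Lipschitz.*

For a locally Lipschitz function $q$, the Clarke subdifferential $\partial q(W)$ is the convex hull of the limits of $\nabla q(W')$ as $W'\to W$ through points of differentiability. It equals $\{\nabla q(W)\}$ when $q$ is $C^1$. We use the standard facts that $\partial q$ is locally bounded and has closed graph, and that

$$-\partial\tilde{\mathcal L}(W)\subseteq\frac1n\sum_ie^{-\tilde\gamma_i(W)}\,\partial\tilde\gamma_i(W) \tag{4}$$

(Clarke, 1983, Propositions 2.1.2 and 2.1.5, Theorems 2.3.9 and 2.5.1). Homogeneity gives

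$$\partial\tilde\gamma_i(rW)=r^{K-1}\partial\tilde\gamma_i(W),\qquad \langle h,W\rangle=K\tilde\gamma_i(W)\quad\text{for all }h\in\partial\tilde\gamma_i(W). \tag{5}$$

To see this, differentiate $\tilde\gamma_i(rW)=r^K\tilde\gamma_i(W)$ in $W$ and in $r$ at points of differentiability, then take limits and convex hulls.

**Definition 2** (Gradient flow). *A gradient flow is a locally absolutely continuous curve $W(t)$, $t\ge0$, such that for almost every $t$*

$$\dot W\in-\partial\tilde{\mathcal L}(W),\qquad \frac{d}{dt}\tilde{\mathcal L}(W)=-\|\dot W\|^2. \tag{6}$$

**Remark.** Every solution of $\dot W=-\nabla\tilde{\mathcal L}(W)$ satisfies (6). As in Lyu & Zhu, the function being differentiated is the objective (3), including its dependence on $\delta_i(W)$. In the non-smooth case, the second identity in (6) is the consequence of the chain rule that they use in their Appendix B.4. It follows from the inclusion when the margins are semialgebraic (Davis et al., 2020, Lemma 5.2 and Theorem 5.8).

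**Assumption 2** (Loss threshold; Lyu & Li, 2020). *There is a time $t_0$ with $n\tilde{\mathcal L}(W(t_0))<1$.*

## 3 Main Results

Section 3.1 states the KKT theorem and the one lemma behind it, both proved in Appendix A. Section 3.2 relates our assumptions to those of Lyu & Zhu, with proofs in Appendix B.

### 3.1 Limit directions are KKT directions

**Additional definitions.** The adversarial max-margin problem is

$$\min_V\ \tfrac12\|V\|^2\quad\text{s.t.}\quad\tilde\gamma_i(V)\ge1\quad\text{for all }i. \tag{7}$$

A feasible $V$ is a *KKT point* if there are $\lambda_i\ge0$ with

$$V\in\sum_i\lambda_i\,\partial\tilde\gamma_i(V),\qquad\lambda_i\big(\tilde\gamma_i(V)-1\big)=0\quad\text{for all }i. \tag{8}$$

Along a gradient flow, for $t\ge t_0$, we set

$$s(t)=\|W(t_0)\|+\int_{t_0}^t\|\dot W\|\,d\tau,\qquad z=\frac Ws,\qquad a=\frac{-\ln(n\tilde{\mathcal L}(W))}{s^K}. \tag{9}$$

Here $s>0$, because the loss equals $1$ at the origin and so $W(t_0)\ne0$. All three functions are locally absolutely continuous.

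**Lemma 1** (The chain and its gap). *Under Assumptions 1 and 2, we have $\|z\|\le1$ and $0<a\le\min_i\tilde\gamma_i(z)$ for $t\ge t_0$, and $s\to\infty$. For almost every $t\ge t_0$ there are a probability vector $p$ and vectors $h_i\in\partial\tilde\gamma_i(z)$ such that $g=\sum_ip_ih_i$ satisfies*

$$Ka\ \le\ K\sum_ip_i\tilde\gamma_i(z)\ =\ \langle g,z\rangle\ \le\ \|g\|, \tag{10}$$

$$\dot a=\big(\|g\|-Ka\big)\frac{d\ln s}{dt},\qquad\|\dot z\|\le2\,\frac{d\ln s}{dt}. \tag{11}$$

On the clock $\ln s$, the gap in (10) is therefore integrable and $z$ has bounded speed. Every limit point of $z$ can thus be approached at times when the gap tends to zero, which leads to the main theorem.

**Theorem 2** (KKT property of limit directions). *Let $W(t)$ be a gradient flow of (3) for a multi-$c$-homogeneous network with scale invariant perturbations. Under Assumptions 1 and 2, the function $a$ increases to a finite limit $\bar a>0$. For every limit point $\bar z$ of $W/\|W\|$, the point $\bar a^{-1/K}\bar z$ is a KKT point of (7). Moreover,*

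$$\frac{\|W\|}{s}\to1,\qquad\|W\|\to\infty,\qquad\tilde{\mathcal L}(W)\to0,\qquad\min_i\tilde\gamma_i\Big(\frac W{\|W\|}\Big)\to\bar a .$$

**Remark.** The direction is not assumed to converge, and the margins need not be smooth or definable. Taking $\delta_i=0$ recovers the gradient flow theorem of Lyu & Li (2020) for the exponential loss.

### 3.2 The hypotheses of the original theorem

Theorem 5 of Lyu & Zhu is stated under the following conditions, which are their Assumptions 2 and 4.

- **(S)** As functions of $W$, every $f(x;W)$ is locally Lipschitz, every $f(x_i;W)$ has a locally Lipschitz gradient, and every $\delta_i(W)$ is locally Lipschitz.
- **(P)** At some time $t_1$, all margins $\tilde\gamma_i(W(t_1))$ are positive.

Our regularity assumption needs only part of (S).

**Lemma 2** (Regularity of the margins). *Suppose that every $f(x;\cdot)$ is locally Lipschitz, and that every $\delta_i$ is locally Lipschitz on the set where all layers are nonzero. Then Assumption 1 holds.*

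**Lemma 3** (Reaching the threshold). *If the inputs $x_i$ are not all zero, then (S) and (P) imply Assumption 2.*

Together with Theorem 2, these lemmas give the original statement.

**Corollary 1** (Lyu & Zhu, 2022, Theorem 5). *Under (S) and (P), with inputs not all zero, every limit point of $W/\|W\|$ has a positive multiple that is a KKT point of (7).*

The dataset whose inputs all vanish has to be excluded, as Section 4 shows.

**Remark.** Imposed on the whole parameter space, (S) is very restrictive: the proof of Lemma 3 shows that it forces constant perturbations and a network that is linear in $x$. The intended applications need weaker regularity, such as that of Lemma 2. In that generality, the next lemma shows that Assumption 2 is exactly what is required.

**Lemma 4** (Necessity of the threshold). *Suppose that Assumption 1 and (P) hold. If some limit point of $W/\|W\|$ has a positive multiple that is feasible for (7), then Assumption 2 holds.*

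Thus, under Assumption 1 and (P), Theorem 2 covers every trajectory for which the KKT conclusion is true. The threshold is also implicit in the original proof. Its Eq. (105) bounds $e^{-\min_i\tilde\gamma_i}$ by the loss, which is valid for the sum of the losses rather than their mean.

## 4 A Counterexample

We show that (P) cannot replace Assumption 2 for ReLU networks. The mechanism is that a neuron switches off on one example, as in the examples of Xu et al. (2018).

Let $f(x;b,w)=b\max\{\langle w,x\rangle,0\}$, with zero perturbations, labels $y_1=y_2=1$, and inputs $x_1=(1,0)$ and $x_2=(-1,1)/4$. Write $u_i=\langle w,x_i\rangle$. Consider the point $b=1$, $w=(\frac12,\frac12)$, where $u_1=\frac12$ and $u_2=0$.

Where $u_1,u_2>0$, the loss is the smooth function $\frac12(e^{-bu_1}+e^{-bu_2})$. At our point, the gradient flow of this function has

$$\dot u_2=\frac{1-2e^{-1/2}}{16}<0 .$$

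Running it backward for a short time gives an initialization with both margins positive, from which training reaches our point. So (P) holds.

Continue from that point by

$$\dot b=\tfrac12u_1e^{-bu_1},\qquad\dot w=\tfrac12be^{-bu_1}x_1 .$$

Both $b$ and $u_1$ increase, and the solution exists for all time because the right-hand sides grow at most linearly there. Also $u_2=(\frac12-u_1)/4<0$ at all later times, so these equations are the gradient flow of the training loss. The combined curve satisfies (6). Since $\tilde\gamma_2$ is eventually zero, it vanishes at every limit direction, and no multiple of such a direction is feasible.

Finally, take both inputs to be zero and use the two vectors above as constant perturbations. The trajectory is unchanged and (S) now holds. This explains the exclusion in Corollary 1.

## 5 Conclusion

After normalization by path length, the growth rate of the smoothed margin is exactly the total gap in two elementary inequalities, whose equality cases are the KKT conditions. This gives a short proof of the implicit bias of adversarial training, and of standard training, for homogeneous networks. It would be interesting to find an equally short argument for discrete gradient descent, where the energy identity holds only up to an error.

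## A Proofs of Section 3.1

### A.1 Proof of Lemma 1

*Proof.* The triangle inequality gives $\|z\|\le1$. The loss is nonincreasing, so $e^{-\tilde\gamma_i(W)}\le n\tilde{\mathcal L}<1$ for $t\ge t_0$. Taking logarithms and dividing by $s^K$ gives $0<a\le\tilde\gamma_i(z)$.

Put $p_i=e^{-\tilde\gamma_i(W)}/(n\tilde{\mathcal L})$. By (4), (5) and (6), for almost every $t$ there are $h_i\in\partial\tilde\gamma_i(z)$ with

$$\dot W=\tilde{\mathcal L}\,s^{K-1}g,\qquad g=\sum_ip_ih_i .$$

Now (10) follows from $a\le\tilde\gamma_i(z)$, Euler's identity in (5), and Cauchy–Schwarz. Since $\dot s=\|\dot W\|$, the energy identity in (6) gives

$$\dot a=\frac{\|\dot W\|^2}{\tilde{\mathcal L}\,s^K}-Ka\frac{\dot s}s=\big(\|g\|-Ka\big)\frac{\dot s}s,\qquad\text{and also}\qquad\|\dot z\|=\frac{\|\dot W-\dot sz\|}s\le2\frac{\dot s}s .$$

Finally, if $s$ were bounded, then $W$ would be bounded and $\tilde{\mathcal L}$ bounded away from zero. Then $\dot s\ge\tilde{\mathcal L}\,s^{K-1}Ka(t_0)$ would also be bounded away from zero, a contradiction. $\square$

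### A.2 Proof of Theorem 2

*Proof.* By Lemma 1, $a$ is positive, nondecreasing, and at most the maximum of $\tilde\gamma_1$ on the unit ball. So it has a limit $\bar a\in(0,\infty)$. Let $\bar z$ be any limit point of $z$. Then $\|\bar z\|\le1$ and $\tilde\gamma_i(\bar z)\ge\bar a$ for all $i$.

*Closing the gap.* Choose $t_j\to\infty$ with $z(t_j)\to\bar z$ and $\bar a-a(t_j)<1/j^2$. Since $s\to\infty$, there is an interval starting at $t_j$ over which $\ln s$ grows by $1/j$. It contains a time $\tau_j$ at which (10) holds with $\|g\|-Ka<1/j$, since otherwise (11) would raise $a$ by at least $1/j^2$. Also by (11), $\|z(\tau_j)-z(t_j)\|\le2/j$, so $z(\tau_j)\to\bar z$.

The subdifferentials are locally bounded and have closed graph. Along a subsequence of the $\tau_j$, we therefore have $p\to\bar p$ and $h_i\to\bar h_i\in\partial\tilde\gamma_i(\bar z)$. With $\bar g=\sum_i\bar p_i\bar h_i$, the chain (10) becomes

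$$K\bar a\ =\ K\sum_i\bar p_i\tilde\gamma_i(\bar z)\ =\ \langle\bar g,\bar z\rangle\ =\ \|\bar g\| .$$

*The equality cases.* Since $\tilde\gamma_i(\bar z)\ge\bar a$, the first equality gives

$$\bar p_i\big(\tilde\gamma_i(\bar z)-\bar a\big)=0\quad\text{for all }i. \tag{12}$$

Since $\|\bar z\|\le1$ and $\bar g\ne0$, the last equality gives

$$\|\bar z\|=1,\qquad\sum_i\bar p_i\bar h_i=K\bar a\,\bar z. \tag{13}$$

Put $r=\bar a^{-1/K}$, $V=r\bar z$ and $\lambda_i=r^2\bar p_i/K$. Then $\tilde\gamma_i(V)=\tilde\gamma_i(\bar z)/\bar a\ge1$, and (12) is complementary slackness. By (5), $r^{K-1}\bar h_i\in\partial\tilde\gamma_i(V)$, and (13) gives $\sum_i\lambda_ir^{K-1}\bar h_i=V$. Hence $V$ is a KKT point.

By (13), every limit point of the bounded curve $z$ has norm one, so $\|z\|\to1$. Thus $z$ and $W/\|W\|=z/\|z\|$ have the same limit points, which proves the KKT statement.

The remaining claims follow at once. We have $\|W\|=s\|z\|\to\infty$ and $n\tilde{\mathcal L}=e^{-as^K}\to0$, and (12) gives $\min_i\tilde\gamma_i(\bar z)=\bar a$ at every limit point. $\square$

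## B Proofs of Section 3.2

We use two simple facts. First, the network (2) depends on $x$ and $W_1$ only through $W_1x$. Hence, for any fixed $x_0\ne0$,

$$f(x;W)=f\Big(x_0;\ \frac{W_1xx_0^T}{\|x_0\|^2},W_2,\dots,W_L\Big). \tag{14}$$

Second, (6) and Cauchy–Schwarz give

$$\int_0^\infty\|\dot W\|^2dt\le\tilde{\mathcal L}(W(0)),\qquad\|W(t)\|=O(\sqrt t)\quad\text{as }t\to\infty. \tag{15}$$

### B.1 Proof of Lemma 2

*Proof.* By (14), $f$ is jointly locally Lipschitz in $(x,W)$. So $\tilde\gamma_i$ is Lipschitz and bounded on the compact set where every layer has norm one. By homogeneity, $\tilde\gamma_i$ vanishes when a layer vanishes, and otherwise

$$\tilde\gamma_i(W)=\Big(\prod_k\|W_k\|^c\Big)\,\tilde\gamma_i\Big(\frac{W_1}{\|W_1\|},\dots,\frac{W_L}{\|W_L\|}\Big).$$

Keep all layers in a fixed ball, and change one of them from $A$ to $B$, where $0<\|A\|\le\|B\|$. The margin changes by at most a constant times

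$$\big(\|B\|^c-\|A\|^c\big)+\|A\|^c\,\Big\|\frac A{\|A\|}-\frac B{\|B\|}\Big\| .$$

This is $O(\|A-B\|)$, because $c\ge1$ and the last norm is at most $2\|A-B\|/\|B\|$. If $A=0$, the change is $O(\|B\|^c)=O(\|B\|)$. Changing the layers one at a time proves the lemma. $\square$

### B.2 Proof of Lemma 3

We reduce to a model that is linear in its input. Loss convergence for deep linear networks goes back to Ji & Telgarsky (2019), and we give a direct argument for the part we need.

*Proof.* Scale invariance and continuity give $\delta_i(W)=\lim_{r\downarrow0}\delta_i(rW)=\delta_i(0)$. The network is linear in $W_L$ and, by (P), not identically zero, so $c=1$. Taking $x_0$ in (14) to be a nonzero training input shows that $f$ is jointly $C^1$ and is a differentiable function of $W_1x$. A function that is positively homogeneous of degree one and differentiable at zero is linear. Therefore the margins are $C^1$ and have the form

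$$\tilde\gamma_i(W)=\langle b,W_1\xi_i\rangle,\qquad\xi_i=y_i\big(x_i+\delta_i(0)\big),\quad b=b(W_2,\dots,W_L).$$

By (P), the unit vector $v$ along $W_1^Tb$ at time $t_1$ satisfies $\langle v,\xi_i\rangle\ge\mu$ for all $i$ and some $\mu>0$. For $t\ge t_1$, the largest margin is at least $-\ln\tilde{\mathcal L}(W(t_1))>0$. Hence $\|b\|\,\|W\|\ge\kappa$ for a constant $\kappa>0$. Since $\dot W_1=\frac1n\sum_ie^{-\tilde\gamma_i}\,b\,\xi_i^T$, we obtain

$$\|\dot W\|\ \ge\ \|\dot W_1v\|\ \ge\ \mu\tilde{\mathcal L}\|b\|\ \ge\ \frac{\mu\kappa\tilde{\mathcal L}}{\|W\|}.$$

If $\tilde{\mathcal L}\ge1/n$ at all times, the second part of (15) gives $\|\dot W\|^2=\Omega(1/t)$. This contradicts the first part. $\square$

### B.3 Proof of Lemma 4

*Proof.* Choose $\tau_j\to\infty$ with $W(\tau_j)/\|W(\tau_j)\|\to u$, where $\tilde\gamma_i(u)>0$ for all $i$. Passing to a subsequence, we may assume $\|W(\tau_j)\|\to r\in[0,\infty]$. The case $r=0$ is impossible, because the loss equals $1$ at the origin and is eventually at most $\tilde{\mathcal L}(W(t_1))<1$.

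Suppose that $0<r<\infty$. By (15) and Cauchy–Schwarz, $\int_{\tau_j}^{\tau_j+1}\|\dot W\|\,dt\to0$. So $W\to ru$ uniformly on these unit intervals, and the integral of $\langle\dot W,W\rangle$ over them tends to zero. But by (4) and (5), almost everywhere on these intervals,

$$\langle\dot W,W\rangle=\frac Kn\sum_ie^{-\tilde\gamma_i(W)}\tilde\gamma_i(W),$$

and the right-hand side converges uniformly to a positive number. This is a contradiction.

Hence $r=\infty$. All margins tend to infinity along $\tau_j$, so $\tilde{\mathcal L}(W(\tau_j))\to0$ and Assumption 2 holds. $\square$
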